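\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lim}{\text{\pounds}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Gauss--Jordan elimination without loss of precision, and the rank theorem for external matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear system of standard size whose entries are external numbers, that is, real numbers with individual and independent error terms. We prove that for some order of the pivots, Gauss--Jordan elimination carried out entirely with external numbers overestimates nothing. If no representative system is consistent, it produces a contradictory row. Otherwise it returns exactly the convex hull of the possible values of each unknown. No condition is put on the shape of the system, its determinants or its errors. It follows that row rank equals column rank for all external matrices of standard size. For interval systems the elimination theorem holds up to an inflation of the radii by a factor $n^{O(n)}$, where $n$ is the number of unknowns, and for rational data the pivots can be found in polynomial time.
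\end{abstract}

\section{Introduction}

We consider linear systems in which every coefficient and every right-hand side has its own error. We ask whether Gaussian elimination, with the errors carried along by the usual rules of error analysis, can find the true errors of the unknowns. As in \cite{TB}, an error is modelled by a \emph{neutrix}, a convex additive group of nonstandard reals, and an imprecise quantity by a coset of a neutrix, called an \emph{external number}. A system $\A|\B$ with such entries is \emph{flexible}.

The difficulty is that the rules of error analysis treat all occurrences of an imprecise number as independent, while elimination uses each entry many times. The computed errors may be too large by an unlimited factor, and a pivot may come to contain zero although no representative matrix is singular.

Cramer's rule and Gauss--Jordan elimination with real multipliers were justified in \cite{JB,TJB} for non-singular square systems with equal neutrices at the right-hand side, under stability conditions on the determinant and the relative errors. Tran and Van den Berg \cite{TB} solved the inclusion $\A x\subseteq\B$ for arbitrary systems. They replace $\A$ by a real matrix together with constraints on the unknowns, and eliminate in this real system. They also point out that the other common models of imprecision lack a general theory of straightforward elimination on imprecise values. The inclusion, however, does not describe how the errors of the matrix propagate to the unknowns. For instance $(1+\oslash)x\subseteq 1$, where $\oslash$ is the set of infinitesimals, has no solution, whereas error analysis gives $x=1+\oslash$. Propagation is described by the set $\Xi$ of the solutions of all representative systems. This set need not be convex.

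Our Main Theorem states that straightforward elimination determines whether $\Xi$ is empty, and otherwise determines its convex hull, for every flexible system of standard size. Pivots and multipliers are external numbers, and only the order of the pivots has to be chosen. As a consequence a system with $n$ unknowns has a consistent representative as soon as any $n+1$ of its equations have one. Another consequence is that row rank and column rank always agree. Ranks of external matrices were introduced in \cite{TBm} and compared there under additional hypotheses. The Gauss--Jordan form of elimination is essential: triangularization followed by back substitution may overestimate for every order of the pivots.

We derive the Main Theorem from a theorem of ordinary interval analysis. Interval elimination may break down on a regular matrix whatever the pivots \cite{Rei}, and is known to be optimal for special classes, such as M-matrices with suitable right-hand sides \cite{BN,Neu}. Deciding whether an interval system has a consistent member is NP-hard \cite{KLRK}. We show that for every interval system some order of the pivots is optimal up to multiplication of the radii by a constant which depends only on $n$. The constant is large, and we make no practical claim for it. For a square matrix which remains regular under sufficient inflation, an enclosure of this quality can also be obtained by preconditioning with the exact inverse of the midpoint matrix \cite{Neu}, in view of Rump's theorem \cite{Rum}. In that case the new point is that elimination itself achieves it. For overdetermined systems the use of square subsystems was proposed in \cite{HH}; our theorem shows that one subsystem of at most $n$ equations suffices, up to the inflation.

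The closest precedents of the rank theorem are the tropical rank theorem \cite{IR,AGG} and its analogue for entries with a known leading term \cite{BS}. In the first only the order of magnitude of an entry is known, and in the second also its leading coefficient. Here each entry may be known to any precision. For general tracts row rank and column rank differ \cite{BSZ}, and the same is true for intervals \cite{Sha}.

The proof uses several known ideas. From \cite{TB} we take the integrated system, in which bounds on the unknowns are treated as further equations, and the principle of eliminating with the most precise equation first. Scaling an equation by a quantity which depends on the solution goes back to Skeel \cite{Ske}, and the good forward error of Gauss--Jordan elimination to Peters and Wilkinson \cite{PW}. Rows are selected by Knuth's exchange method \cite{Knu}. Our scales form a fixed point of a monotone map, in the spirit of the certificates in \cite{AGG}. The main step is to show that one such fixed point both limits the errors made by the elimination and provides solutions which attain them.

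Section \ref{prel} fixes the notation and defines the elimination. Section \ref{main} contains the statements and an example. Two estimates are proved in Section \ref{est}. In Section \ref{strat} we construct the pivots and prove the interval theorem, and in Section \ref{proof} we deduce the Main Theorem. Section \ref{rank} compares the rank with other notions.

\section{Preliminaries}\label{prel}

Absolute values and inequalities of vectors and matrices are taken entrywise, and $\one=(1,\dots,1)^T$. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{IJ}$, and a dot stands for all rows or all columns. Operations on subsets of $\R$ are the Minkowski operations. Systems have $m\geq1$ equations and $n\geq1$ unknowns, and we put $N=n+1$.

\subsection{External numbers and flexible systems}

We use the setting of \cite{TB}; see \cite{KR,DB} for its foundations. The neutrix of limited numbers is $\Lim$. Neutrices are closed under multiplication by limited numbers, and we allow the neutrices $\{0\}$ and $\R$. Sums, differences and products of external numbers are external numbers, and so are quotients by external numbers which do not contain $0$.

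A flexible system is written $\A|\B$, with $\A=P+A$ and $\B=b+B$, where $P$ and $b$ are real and the entries of $A$ and $B$ are neutrices. For flexible systems $m$ and $n$ are always standard. A \emph{representative} is obtained by choosing one real number in each entry, independently of the other entries.

\begin{definition}
A real vector is a \emph{possible solution} of $\A|\B$ if it solves some representative system. The set of possible solutions is denoted by $\Xi$.
\end{definition}

Since the rows are chosen independently,
\begin{equation}\label{op}
x\in\Xi\iff Px-b\in B+Ax .
\end{equation}
For $S\subseteq\R^n$, let $\Box S$ be the product of the convex hulls of the $n$ coordinate projections of $S$.

\begin{definition}
Rows, or columns, of $\A$ are \emph{independent} if they are linearly independent in every representative. A square matrix is \emph{regular} if all its representatives are non-singular.
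\end{definition}

\subsection{Interval systems}

Let $E\geq0$ be a real matrix and $f\geq0$ a real vector. The interval system with midpoint $P|b$ and radii $E|f$ has the entries $[P_{ij}-E_{ij},P_{ij}+E_{ij}]$ and $[b_i-f_i,b_i+f_i]$. The preceding definitions apply to it. By the Oettli--Prager theorem \cite{OP}, when the radii are multiplied by $t>0$ the set of possible solutions is
\[
\Sigma_t=\{x\in\R^n : |Px-b|\leq t(E|x|+f)\}.
\]

\subsection{Elimination on sets}

A \emph{tableau} is an $m\times N$ array $(\tau_{il})$ of non-empty subsets of $\R$. Its last column is the right-hand side.

\begin{definition}
Let $k\leq n$ and $0\notin\tau_{ik}$. The \emph{Gauss--Jordan step} with pivot $(i,k)$ replaces column $k$ by the $i$-th unit vector, and for $l\neq k$ makes the simultaneous replacements
\begin{equation}\label{step}
\tau_{il}\leftarrow\tau_{il}/\tau_{ik},\qquad
\tau_{hl}\leftarrow\tau_{hl}-\tau_{hk}\,(\tau_{il}/\tau_{ik})\quad(h\neq i).
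\end{equation}
A sequence of pivots in distinct rows and distinct columns, possibly empty, is \emph{admissible} if its steps can be carried out in succession.
\end{definition}

For an admissible sequence we write $I$ for the set of pivot rows, $J$ for the set of pivot columns and $F=\{1,\dots,n\}\setminus J$ for the set of free columns. The columns in $J$ are unit vectors in the final tableau.

\begin{definition}
Let $(\tau_{il})$ be the final tableau. Row $i$ is \emph{contradictory} if $\tau_{il}=\{0\}$ for all $l\leq n$ and $0\notin\tau_{iN}$. The \emph{output} is $\xi=\xi_1\times\dots\times\xi_n$, where $\xi_j=\R$ for $j\in F$, and
\[
\xi_j=\tau_{iN}-\sum_{l\in F}\tau_{il}\,\R\qquad\text{if $(i,j)$ is a pivot.}
\]
\end{definition}

So for a pivot $(i,j)$ we have $\xi_j=\tau_{iN}$ if row $i$ vanishes in the free columns, and $\xi_j=\R$ otherwise.

\begin{lemma}\label{sound}
For every admissible sequence the initial submatrix with rows $I$ and columns $J$ is regular, and $\xi$ contains all possible solutions of the equations in $I$. If row $i$ is contradictory, the equations in $I\cup\{i\}$ have no possible solution.
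\end{lemma}

\begin{proof}
Apply real Gauss--Jordan elimination with the same pivots to a representative. By induction its entries stay in the corresponding sets of the tableau. In particular its pivots are non-zero. The real steps preserve the solutions of every subsystem containing the rows $I$, and the assertions can be read from the final real system.
\end{proof}

\section{Main Theorem, exact errors}\label{main}

\begin{theorem}[Main Theorem]\label{MT}
Let $\A|\B$ be a flexible system with a standard number $m$ of equations and a standard number $n$ of unknowns.
\begin{enumerate}
\item\label{m1} The set $\Xi$ is empty if and only if some admissible sequence of pivots produces a contradictory row. In that case some subsystem of at most $n+1$ equations has no possible solution.
\item\label{m2} If $\Xi\neq\emptyset$, some admissible sequence has the output $\xi=\Box\Xi$. If $\A$ is square and regular, this $\xi_j$ is exactly the set of values of $x_j$ on $\Xi$.
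\item\label{m3} Let $\Xi\neq\emptyset$, let $\xi$ be as in Part \ref{m2} and put $B^*=B+A\xi$. The convex hull of $\Xi$ is
\[
\{x: Px\in b+B^*\}=\{x:\A x\subseteq b+B^*\}.
\]
\item\label{m4} The following numbers are equal: the maximal number of independent rows of $\A$, the maximal number of independent columns, the maximal order of a regular submatrix, and the maximal length of an admissible sequence.
\end{enumerate}
\end{theorem}

Part \ref{m3} relates possible solutions to the inclusions of \cite{TB}. Once the elimination has given $B^*$, and the void rows with $B_i^*=\R$ have been deleted, the method of \cite{TB} gives the convex hull of $\Xi$ in closed form.

The next theorem is the quantitative version. It does not involve nonstandard analysis, and its constant is independent of the number of equations.

\begin{theorem}\label{IT}
Put $c_n=4(45n^4)^{n+1}$. Every interval system with $n$ unknowns has an admissible sequence of pivots with one of the following properties.
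\begin{enumerate}
\item[(a)] The final tableau has a contradictory row, so that $\Sigma_1=\emptyset$.
\item[(b)] The set $\Sigma_{c_n}$ is non-empty, and the output satisfies $\Sigma_1\subseteq\xi\subseteq\Box\Sigma_{c_n}$.
\end{enumerate}
For rational data such a sequence can be computed in polynomial time.
\end{theorem}

The pivots are found as follows. Each unknown is given a scale, which estimates how large it can be. Each equation is given a scale, which is its total error when the unknowns have that size. The two kinds of scales depend on each other, and are determined together by a linear program. We then select a dominant square submatrix of the scaled system and apply complete pivoting to it.

\begin{example}
Let $\omega>0$ be unlimited, and consider
\[
\left(\begin{array}{ccc|c}
1&\omega+\oslash&\omega+\oslash&\omega^2+\oslash\\
-1&\omega+\oslash&\omega+\oslash&-\omega^2+\oslash\\
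0&1&-1&\Lim
\end{array}\right).
\]
The pivots $(1,1)$ and $(2,2)$ lead to
\[
\left(\begin{array}{ccc|c}
1&0&\oslash&\omega^2+\oslash\\
0&1&1+\oslash/\omega&\oslash/\omega\\
0&0&-2+\oslash/\omega&\Lim
\end{array}\right),
\]
and the pivot $(3,3)$ gives $\xi=(\omega^2+\oslash)\times\Lim\times\Lim$. This is exact, since $(\omega^2+e,t,-t)^T\in\Xi$ for all $e\in\oslash$ and $t\in\Lim$.

Ordinary complete pivoting would start with an entry $\omega+\oslash$. The other one of the first two rows then gets the coefficient $\pm2+\oslash/\omega$ for $x_1$ and the right-hand side $\pm2\omega^2+\omega\oslash$. A first pivot in row $3$ gives the first two rows the right-hand sides $\pm\omega^2+\omega\Lim$. In both cases $x_1$ takes all values in $\omega^2+\omega\oslash$ on the possible solutions of the two remaining equations, so no continuation recovers the lost precision. Finally, if the first pivot is in column $1$ and we use back substitution, the value found for $x_1$ contains $\omega^2+\omega\Lim$. Hence triangularization with back substitution overestimates the error of $x_1$ for every order of the pivots.
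\end{example}

\section{Two estimates}\label{est}

This section and the next belong to ordinary linear algebra. We put
\[
K=2(45n^4)^n .
\]

\subsection{Growth of the errors}

Complete pivoting on $M_{IJ}$ chooses at each step an entry of maximal absolute value in the unused rows of $I$ and the unused columns of $J$. The point of the next lemma is that the error in a pivot row is bounded by the corresponding row of the inverse, however small that row may be.

\begin{lemma}\label{growth}
Let $M$ be a real $m\times N$ matrix and let $M_{IJ}$ be a non-singular submatrix, with $J\subseteq\{1,\dots,n\}$. Suppose that all entries of
\[
M_{IJ}^{-1},\qquad M_{\cdot J}M_{IJ}^{-1},\qquad M_{IJ}^{-1}M_{I\cdot}
\]
are at most $3n$ in absolute value. Put $w_j=\max_i|(M_{IJ}^{-1})_{ji}|$ for $j\in J$.

Then a sequence obtained by complete pivoting on $M_{IJ}$ is admissible for every interval tableau with midpoint $M$ and radii at most $1/K$. The elements of the final intervals differ from the corresponding entries of the final tableau of $M$ by at most $w_j/2$ in the row with pivot column $j$, and by at most $1/2$ in the rows outside $I$.
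\end{lemma}

\begin{proof}
Put $\lambda=3n^2$. Let $T$ be the real tableau obtained from $M$ after some of the steps, and let $p=T_{ik}$ be the next pivot. Give row $h$ the weight $\mu_h=w_j$ if it has been used with pivot column $j$, and $\mu_h=1$ if it is unused. We claim that for all $h$ and $l$
\begin{equation}\label{piv}
|T_{il}|\leq\lambda|p|,\qquad |T_{hk}|\leq\lambda\mu_h|p|,\qquad 1/|p|\leq nw_k\leq\lambda .
\end{equation}

Row $i$ of $T$ is a combination of the rows of $M_{I\cdot}$, so it equals $T_{iJ}M_{IJ}^{-1}M_{I\cdot}$. The entries of $T_{iJ}$ vanish in the used columns, and are at most $|p|$ in absolute value in the others. This gives the first inequality.

Define $y\in\R^J$ by $y_k=1$, by $y_j=-T_{hk}$ for each earlier pivot $(h,j)$, and by $y_j=0$ otherwise. Then $T_{\cdot J}y$ is $0$ in the used rows and is $T_{hk}$ in an unused row $h$. The same holds for $M_{\cdot J}y$. Indeed, the used rows of $T$ and of $M$ span the same space, and an unused row has changed only by an element of this space. By the choice of the pivot, $|M_{IJ}y|\leq|p|\one$. Multiplying by $M_{IJ}^{-1}$ and by $M_{\cdot J}M_{IJ}^{-1}$ we obtain
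\[
|y_j|\leq nw_j|p|,\qquad |M_{\cdot J}y|\leq\lambda|p|\one .
\]
These give the second inequality of \eqref{piv}, and also the third because $y_k=1$.

Suppose now that in each row $h$ the elements of the current intervals are within $\theta\mu_h$ of the entries of $T$, where $\theta\leq1/(2\lambda)$. By \eqref{piv} the elements of the pivot interval have absolute value at least $|p|/2$, so the step can be carried out. Let $q=T_{il}/p$, and let $\tilde q$ belong to the corresponding quotient of intervals. Then
\[
|\tilde q-q|\leq\frac{2(1+|q|)\theta}{|p|}\leq\frac{3\lambda\theta}{|p|},\qquad |\tilde q|\leq3\lambda .
\]
So the new deviations in row $i$ are at most $3\lambda^2\theta w_k$, and $w_k$ is the new weight of this row. In a row $h\neq i$ they are at most
\[
\theta\mu_h+\theta\mu_h|\tilde q|+|T_{hk}|\,|\tilde q-q|
\leq(1+3\lambda+3\lambda^2)\theta\mu_h\leq5\lambda^2\theta\mu_h .
\]
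Hence a step multiplies $\theta$ by at most $5\lambda^2=45n^4$. We start with $\theta=1/K$ and make at most $n$ steps. Therefore $\theta\leq1/(2\lambda)$ before each step, and $\theta\leq1/2$ at the end.
\end{proof}

\subsection{Avoiding cancellation}

The tolerance of an equation at a point $x$ grows with $|x|$. To construct possible solutions we therefore need points none of whose coordinates is accidentally small.

\begin{lemma}\label{generic}
Let $x,v^1,\dots,v^n\in\R^n$, and put $V_j=\max_k|v^k_j|$. There is a vector $v=\sum_kt_kv^k$, with all $|t_k|\leq4n$, such that for both signs
\[
|v|\geq V,\qquad |x|+nV\leq6n^2|x\pm v| .
\]
\end{lemma}

\begin{proof}
Take $t$ uniformly distributed in $[-4n,4n]^n$. Let $a\in\R$ and $V_j>0$. By fixing all $t_k$ except one for which $|v_j^k|=V_j$, we see that $|a+v_j|<V_j$ has probability at most $1/(4n)$. Apply this for all $j$ and for $a\in\{0,x_j,-x_j\}$. There are at most $3n$ events, so some $t$ gives $|v|\geq V$ and $|x\pm v|\geq V$. Then
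\[
|x|+nV\leq|x\pm v|+(4n^2+n)V\leq6n^2|x\pm v| .\qedhere
\]
\end{proof}

\section{Pivoting strategy}\label{strat}

Fix an interval system with midpoint $P|b$ and radii $E|f$. The construction depends on a parameter $0<\delta<1$, which keeps all scales positive and finite. It will tend to $0$ in Subsection \ref{cons}.

\subsection{Scales}

For $d\in\R^N$ with $d\geq0$, put
\[
s(d)=E(d_1,\dots,d_n)^T+d_Nf+\delta\one
\]
and
\[
\Lambda(d)=\{z=(y,z_N)\in\R^n\times\R :\ |Py+z_Nb|\leq Ks(d),\ \ |y|\leq\delta^{-1}\one,\ \ |z_N|\leq1\}.
\]
This is a symmetric polytope with $0$ in its interior. Let $\Phi(d)_j=\max\{z_j:z\in\Lambda(d)\}$ for $1\leq j\leq N$. The map $\Phi$ is monotone, bounded and strictly positive. Consider the linear program in the variables $d,z^1,\dots,z^N$
\begin{equation}\label{lp}
\text{maximize }\sum_jd_j\quad\text{subject to}\quad z^j\in\Lambda(d),\quad0\leq d_j\leq z^j_j\quad(1\leq j\leq N).
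\end{equation}
Its feasible region is non-empty and bounded, and the vectors $d$ occurring in it are those with $0\leq d\leq\Phi(d)$. If $d$ occurs, so does $\Phi(d)$, by monotonicity. Hence an optimal $d$ satisfies $d=\Phi(d)$. We fix such a $d$ and write $s=s(d)$ and $\Lambda=\Lambda(d)$. Thus
\begin{equation}\label{fix}
d_j=\max_{z\in\Lambda}|z_j|>0\qquad(1\leq j\leq N).
\end{equation}

\subsection{Integrated system and choice of the pivots}

We join the bounds on the unknowns to the scaled equations, and obtain the $(m+n)\times n$ matrix
\[
W=\begin{pmatrix}\diag(Ks)^{-1}P\\ \delta\,\mathrm{Id}_n\end{pmatrix}.
\]
Choose $n$ of its rows, forming a non-singular matrix $W_0$, such that
\begin{equation}\label{dom}
\text{all entries of $WW_0^{-1}$ are at most $2$ in absolute value.}
\end{equation}
To find them, start with $\delta\,\mathrm{Id}_n$. If an entry violates \eqref{dom}, exchange the two corresponding rows. By Cramer's rule this more than doubles $|\det W_0|$, so the process ends.

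The matrix $W_0$ consists of a set $I$ of rows of the upper block and a set $F$ of rows of the lower block. Put $J=\{1,\dots,n\}\setminus F$. Then $P_{IJ}$ is square and non-singular. We take the pivots given by complete pivoting on $M_{IJ}$, where
\[
M=\diag(Ks)^{-1}\,(P|b)\,\diag(d).
\]
Any sequence of pivots obtained in this way is called a \emph{$\delta$-sequence}.

\subsection{The final tableau}

Let $x^0$ be determined by $P_{I\cdot}x^0=b_I$ and $x^0_F=0$, and put $\rho=b-Px^0$. Let $v^1,\dots,v^n$ be the columns of $W_0^{-1}$, and put $V_j=\max_k|v_j^k|$. The columns which correspond to $i\in I$ and to $l\in F$ are respectively
\begin{equation}\label{cols}
Ks_i\,P_{IJ}^{-1}e_i\qquad\text{and}\qquad\delta^{-1}\bigl(e_l-P_{IJ}^{-1}P_{Il}\bigr),
\end{equation}
where vectors indexed by $J$ are extended by zeros. By \eqref{dom} we have $(v^k,0)\in2\Lambda$. Together with \eqref{fix} this gives
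\begin{equation}\label{vb}
|Pv^k|\leq2Ks,\qquad V_j\leq2d_j,\qquad \delta^{-1}\leq V_l\leq2d_l\leq2\delta^{-1}\quad(l\in F).
\end{equation}

Let $(y,z_N)\in\Lambda$. The entries of $W_0(y+z_Nx^0)$ are $(Py+z_Nb)_i/(Ks_i)$ for $i\in I$ and $\delta y_l$ for $l\in F$. Hence
\[
y+z_Nx^0=\sum_kt_kv^k\quad\text{with }|t_k|\leq1,
\qquad
z_N\rho=(Py+z_Nb)-\sum_kt_kPv^k .
\]
Choosing first a point with $y_j=d_j$ and then a point with $z_N=d_N$, we find for $j\leq n$
\begin{equation}\label{xb}
d_j\leq|x_j^0|+nV_j,\qquad d_N|x_j^0|\leq3nd_j,\qquad d_N|\rho|\leq3nKs .
\end{equation}

\begin{proposition}\label{final}
A $\delta$-sequence is admissible for the interval system, and its final tableau $(\tau_{il})$ has the following properties.
\begin{enumerate}
\item If $(i,j)$ is a pivot, the elements of $\tau_{iN}$ are within $V_j/(2d_N)$ of $x^0_j$. For $l\in F$ the elements of $\tau_{il}$ are at most $2\delta V_j$ in absolute value.
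\item If $i\notin I$, the elements of $\tau_{iN}$ are within $Ks_i/(2d_N)$ of $\rho_i$. For $l\in F$ the elements of $\tau_{il}$ are at most $3\delta Ks_i$ in absolute value.
\end{enumerate}
\end{proposition}

\begin{proof}
We verify the hypotheses of Lemma \ref{growth}. Let $v$ be the vector in \eqref{cols} which corresponds to $i\in I$. Column $i$ of $M_{IJ}^{-1}$ has the entries $v_j/d_j$, and column $i$ of $M_{\cdot J}M_{IJ}^{-1}$ is $\diag(Ks)^{-1}Pv$. By \eqref{vb} both are bounded by $2$, and $w_j\leq V_j/d_j$.

Next consider column $l$ of $M_{IJ}^{-1}M_{I\cdot}$. For $l\in J$ it is a unit vector. For $l\in F$ its entries are $-\delta v_jd_l/d_j$, where $v$ now corresponds to $l$, and these are bounded by $2$. For $l=N$ its entries are $x_j^0d_N/d_j$, and these are bounded by $3n$ because of \eqref{xb}. Finally, by the definition of $s$, the scaling which turns $P|b$ into $M$ turns all radii into numbers at most $1/K$. So Lemma \ref{growth} applies.

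The steps \eqref{step} commute with this scaling, if the factor $1/(Ks_i)$ of row $i$ is replaced by $1/d_j$ once $(i,j)$ has been a pivot. Hence the sequence is admissible for the original system. Moreover, the deviations from the final tableau of $P|b$ in column $l$ are at most $V_j/(2d_l)$ in the row with pivot column $j$, and at most $Ks_i/(2d_l)$ in a row $i\notin I$.

In the final tableau of $P|b$ these rows have the right-hand sides $x_j^0$ and $\rho_i$. In a column $l\in F$ they have the entries $-\delta v_j$ and $\delta(Pv)_i$, where $v$ corresponds to $l$. These entries are bounded by $\delta V_j$ and $2\delta Ks_i$, while $1/(2d_l)\leq\delta$ by \eqref{vb}. Both assertions follow.
\end{proof}

\subsection{On consistency}\label{cons}

There are finitely many sequences of pivots, so one of them is a $\delta$-sequence for arbitrarily small $\delta$. Therefore the next proposition proves the existence statement of Theorem \ref{IT}.

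\begin{proposition}\label{alt}
A sequence of pivots which is a $\delta$-sequence for arbitrarily small $\delta$ has property (a) or property (b) of Theorem \ref{IT}.
\end{proposition}

\begin{proof}
Let $\delta$ tend to $0$ through a sequence of such values. The sets $I,J,F$, the vectors $x^0,\rho$ and the final tableau depend only on the pivots, whereas $d$, $s$ and $V$ depend on $\delta$. We may assume that $|x^0|\leq\delta^{-1}\one$ and, after passing to a subsequence, that one of the following two cases holds throughout.

\emph{Case 1: $d_N<1/2$.} By \eqref{fix} the point $2d_N(-x^0,1)$ does not belong to $\Lambda$. It satisfies the bounds on $y$ and on $z_N$, so for some $i$
\[
2d_N|\rho_i|>Ks_i .
\]
Then $i\notin I$, since $\rho_I=0$. We may assume that $i$ is the same for all $\delta$. Proposition \ref{final} shows that $0\notin\tau_{iN}$. For $l\in F$ it bounds the elements of $\tau_{il}$ by $3\delta Ks_i\leq3\delta|\rho_i|$, which tends to $0$. Hence $\tau_{il}=\{0\}$. This also holds for $l\in J$, so row $i$ is contradictory.

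\emph{Case 2: $d_N\geq1/2$.} Apply Lemma \ref{generic} to $x^0,v^1,\dots,v^n$ and put $x^\pm=x^0\pm v$. The first inequality of \eqref{xb} gives $d_j\leq6n^2|x_j^\pm|$ for $j\leq n$. Since $d_N\leq1$, it follows that
\[
s\leq6n^2(E|x^\pm|+f+\delta\one).
\]
By \eqref{vb} and \eqref{xb} we have $|Pv|\leq8n^2Ks$ and $|\rho|\leq6nKs$. As $84n^4K\leq c_n$, we obtain
\begin{equation}\label{near}
|Px^\pm-b|\leq14n^2Ks\leq c_n(E|x^\pm|+f+\delta\one).
\end{equation}

Fix $j$ and $a\in\xi_j$. We claim that $|a-x_j^0|\leq V_j$ for small $\delta$. If $\xi_j$ is the right-hand side of a pivot row, this follows from Proposition \ref{final}. Otherwise $j\in F$, or the pivot row of $j$ contains a non-zero number in a free column. Then $V_j$ tends to infinity, by \eqref{vb} in the first case and by Proposition \ref{final} in the second. This proves the claim. Since $|v_j|\geq V_j$, the number $a$ lies between $x_j^-$ and $x_j^+$.

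It remains to remove $\delta$ from \eqref{near}. The set
\[
\{(x,\delta):\ \delta\geq0,\ \ x_j\geq a,\ \ |Px-b|\leq c_n(E|x|+f+\delta\one)\}
\]
is a finite union of polyhedra, one for each orthant. So its projection on the $\delta$-axis is closed. The projection contains arbitrarily small positive numbers, hence it contains $0$. Thus $\Sigma_{c_n}$ has a point with $x_j\geq a$, and in the same way a point with $x_j\leq a$. We conclude that $\Sigma_{c_n}\neq\emptyset$ and $\xi\subseteq\Box\Sigma_{c_n}$. The inclusion $\Sigma_1\subseteq\xi$ is given by Lemma \ref{sound}.
\end{proof}

\subsection{Computation of the pivots}

We complete the proof of Theorem \ref{IT}. Suppose that the data are rational, of total bit size $\ell$.

The objective and the constraint matrix of \eqref{lp} do not depend on $\delta$, and their size is polynomial in $\ell$. The right-hand sides are $0$, $1$, $K\delta$ or $1/\delta$. So for each basis of the program, the coordinates and slacks of the basic solution, and the entries of the corresponding $s$, have the form $a/\delta+a'+a''\delta$ with rational coefficients of polynomial size.

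Dual feasibility of a basis does not depend on $\delta$. Primal feasibility, condition \eqref{dom} and the comparisons of complete pivoting are all decided by the signs of polynomials in $\delta$ of degree at most $4$, with rational coefficients of polynomial size. For the last two, note that each entry involved is, up to sign, a quotient of minors of $P$ times a quotient of two of the scales $d_j$, $Ks_i$, $1/\delta$. By Cauchy's bound on roots there is a fixed polynomial $q$ such that all these signs are constant on $(0,\delta_0]$, where $\delta_0=2^{-q(\ell)}$. Hence a $\delta_0$-sequence obtained from an optimal basis is a $\delta$-sequence for every $\delta\leq\delta_0$, and Proposition \ref{alt} applies to it.

At $\delta_0$ an optimal basis of \eqref{lp} can be found in polynomial time \cite{Sch}. The number of exchanges leading to \eqref{dom} is polynomial, because $|\det W_0|$ starts at $\delta_0^n$, at least doubles with each exchange, and has a polynomially bounded logarithm. Complete pivoting on a rational matrix also takes polynomial time. \qed

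\section{Proof of the Main Theorem}\label{proof}

\begin{proof}[Proof of Theorem \ref{MT}]
\emph{Parts \ref{m1} and \ref{m2}.} Call a pair $(E,f)$ a \emph{bound} if it is non-negative, with $E_{ij}\in A_{ij}$ and $f_i\in B_i$. The entrywise maximum of a standard finite number of bounds is a bound. Each entry of $\A|\B$ is the union of the corresponding entries of the interval systems with midpoint $P|b$ whose radii are bounds. Because $c_n$ is standard, $(c_nE,c_nf)$ is a bound whenever $(E,f)$ is. Hence $\Sigma_{c_n}\subseteq\Xi$ for every bound.

If $\Xi=\emptyset$, a \emph{candidate} is a sequence of pivots together with a row. It \emph{works} for a bound if the sequence is admissible for the interval system and makes that row contradictory. If $\Xi\neq\emptyset$, a candidate is a sequence of pivots. It works for a bound if it is admissible and its output is contained in $\Box\Xi$. The Minkowski operations are monotone, so a candidate which works for a bound works for all smaller bounds.

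For every bound some candidate works. If $\Xi=\emptyset$, this holds because alternative (b) of Theorem \ref{IT} is excluded. If $\Xi\neq\emptyset$, we first enlarge the bound so that $\Sigma_1\neq\emptyset$, which excludes alternative (a).

It follows that one candidate works for all bounds. Indeed, the number of candidates is standard. If each of them failed for some bound, External induction would give a single bound for which they all fail.

Fix such a candidate. The Minkowski operations commute with directed unions. By induction on the steps, its sequence is admissible for $\A|\B$, and each entry of the external tableau is the union over all bounds of the corresponding interval entries. So if $\Xi=\emptyset$ the chosen row is contradictory, and if $\Xi\neq\emptyset$ the output satisfies $\xi\subseteq\Box\Xi$.

Lemma \ref{sound} gives the remaining assertions of Part \ref{m1}. It also gives $\Xi\subseteq\xi$, and then $\Box\Xi\subseteq\xi$ because external numbers are convex. If $\A$ is square and regular, the solution varies continuously along the segment joining two representative systems. By the intermediate value theorem the coordinate projections of $\Xi$ are convex, so they are equal to the $\xi_j$.

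\emph{Part \ref{m3}.} The entries of $B^*$ are neutrices. So $Z=\{x:Px\in b+B^*\}$ is convex, and by \eqref{op} it contains $\Xi$.

Conversely, let $z\in Z$. Every element of $\xi_j$ is bounded in absolute value by $|x_j|$ for some $x\in\Xi$. Hence there are $x^1,\dots,x^n\in\Xi$ such that $Pz-b\in B+Ad$, where now $d_j=\max_k|x_j^k|$. By \eqref{op}, also $Px^k-b\in B+Ad$ for all $k$. Apply Lemma \ref{generic} to $z$ and the vectors $v^k=x^k-z$. Its coefficients $t_k$ are limited, and $d\leq|z|+V\leq6n^2|z\pm v|$. Therefore
\[
P(z\pm v)-b\in B+Ad\subseteq B+A(z\pm v).
\]
So $z$ is the midpoint of two points of $\Xi$, and $Z$ is the convex hull of $\Xi$.

In particular $Z\subseteq\xi$. For $z\in Z$ we thus have $Az\subseteq B^*$, and hence $\A z\subseteq b+B^*$. Conversely this inclusion implies $Pz\in b+B^*$.

\emph{Part \ref{m4}.} Let $r_1$ be the maximal length of an admissible sequence, $r_2$ the maximal order of a regular submatrix and $r_3$ the maximal number of independent columns. Lemma \ref{sound} gives $r_1\leq r_2$, and clearly $r_2\leq r_3$.

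Suppose that $r_3\geq1$, and let $\A'$ consist of $r_3$ independent columns. The only possible solution of $\A'|0$ is $0$. By Part \ref{m2} some admissible sequence has the output $\{0\}$. It leaves no free column, so it has length $r_3$. It is also admissible for $\A$, since the other columns have no influence on its pivots. Hence $r_3\leq r_1$.

Finally $r_2$ is invariant under transposition, so it also equals the maximal number of independent rows.
\end{proof}

\section{On rank}\label{rank}

Three examples delimit Part \ref{m4} of the Main Theorem. The first shows that regularity cannot be replaced by the determinant condition used in \cite{JB,TB}.

\begin{example}
Let $\varepsilon>0$ be infinitesimal, and add $\varepsilon\oslash$ to each entry of
\[
\begin{pmatrix}1&1&1\\1&1+\varepsilon&1\\1&1&1+\varepsilon\end{pmatrix}.
\]
The determinant, computed as a sum of signed products, is $\varepsilon^2+\varepsilon\oslash=\varepsilon\oslash$ and contains $0$. Yet the successive diagonal pivots are $1+\varepsilon\oslash$, $\varepsilon+\varepsilon\oslash$ and $\varepsilon+\varepsilon\oslash$, so the matrix is regular.
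\end{example}

The second is a known example from interval analysis, see \cite{Sha}. It shows that some inflation is necessary in Theorem \ref{IT}.

\begin{example}
Consider
\[
\begin{pmatrix}1&[0,1]\\-1&[0,1]\\ {[-1,1]}&1\end{pmatrix}.
\]
Each pair of rows has a singular representative. The first two rows are dependent only if both have second entry $0$, and then the third row is independent of them. So the column rank is $2$ and the row rank is $1$. For the homogeneous system $\Sigma_1=\{0\}$, but every admissible sequence leaves a free unknown.
\end{example}

The last example shows that Part \ref{m4} contains the difficult implication of the tropical rank theorem \cite{IR,AGG} for integer matrices.

\begin{example}
Let $(a_{ij})$ be a standard integer matrix with $n\geq2$ columns. Its columns are \emph{tropically dependent} if there is $t\in(\R\cup\{-\infty\})^n$, not identically $-\infty$, such that $\max_j(a_{ij}+t_j)$ is attained at least twice for every $i$. Let $\omega>0$ be unlimited. Define $\A$ with one row for each pair $(i,k)$, having the entry $\omega^{a_{ik}}$ in column $k$ and the entry $\Lim\omega^{a_{ij}}$ in each column $j\neq k$.

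A standard tropical dependence $t$ gives the possible solution $x_j=\omega^{t_j}$ of $\A|0$. Conversely, let $x$ be a possible solution with $\max_j|x_j|=1$. Then the standard parts in $[-\infty,0]$ of the numbers $\log|x_j|/\log\omega$ form a tropical dependence. So the two notions of dependence agree.

Suppose that the columns are independent. By Part \ref{m4} there is a regular submatrix of order $n$. Taking $0$ in all its neutrices, we see that it has exactly one row $(i_k,k)$ for each $k$. Give the arc from $k$ to $j\neq k$ the weight $a_{i_kj}-a_{i_kk}$. Every cycle has negative weight, for otherwise some representative supported on the diagonal and on that cycle would be singular. The cycles of length $2$ show that the $i_k$ are distinct. Hence the rows $i_1,\dots,i_n$ of $(a_{ij})$ form a square matrix with a unique permutation of maximal weight, that is, a tropically non-singular matrix.

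Tropical dependence is polynomially equivalent to the solution of mean payoff games \cite{GP}. So when orders of magnitude are given by exponents written in binary, deciding the independence of the columns of an external matrix is at least as hard as solving these games. This does not conflict with Theorem \ref{IT}, where the numbers themselves are written in binary.
\end{example}

\end{document}
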